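# ON THE COMPLEXITY OF EXISTENCE AND APPROXIMATION OF SOLUTIONS FOR AFFINE BILEVEL VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadli and Mohapatra proved that, under continuity and coercivity conditions, a bilevel vector variational inequality is solvable if its lower level is monotone and explicitly pseudomonotone. We determine the complexity of solvability without explicit pseudomonotonicity, for strongly monotone affine operators on polyhedra and the ordering cone $\mathbb R^m_+$. For every fixed $m\ge2$ the problem is $\Sigma_2^p$-complete, even if all operators are translates of the identity. If $m$ is part of the input, it is $\exists\forall\mathbb R$-complete, even with no active constraints and with diagonal matrices arbitrarily close to the identity. Hence, unless $\exists\forall\mathbb R=\forall\exists\mathbb R$, no $\forall\exists$-condition that can be written down in polynomial time characterizes solvability. For variable $m$, we also prove that approximate solvability is $\Sigma_2^p$-hard at inverse polynomial accuracy.

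**Keywords.** Bilevel vector variational inequalities; $C$-pseudomonotonicity; Polynomial hierarchy; Theory of the reals; Lower bounds.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [10]. In the bilevel version, one such inequality is posed on the solution set of another. Chadli and Mohapatra [6] approached this problem by penalization and by an auxiliary principle. Their existence theorems require the lower level to be explicitly $C$-pseudomonotone. Unlike its scalar counterpart, this property does not follow from monotonicity, and one would like to know how far it can be relaxed. The obstacle is that the lower level solution set may be nonconvex, as Pareto sets of strongly convex functions already are; see [14].

Limits of this kind are known in bilevel optimization. Linear bilevel programming is NP-hard by Jeroslow [11] and belongs to NP by Buchheim [5]. Sugishita and Carvalho [17] proved hardness with a single upper level variable. The second level of the polynomial hierarchy is reached with three linear levels [11], or with polynomial bilevel programs without convexity assumptions, as shown by Bolte, Le, Pauwels and Vaiter [4]. For the second level of the real hierarchy, complete problems include the Hausdorff distance of semialgebraic sets and the compact escape problem; see [7, 12, 15]. We know of no earlier complexity classification for bilevel vector variational inequalities.

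We show that they reach both second levels, although each scalarized lower level problem in our examples is a strongly convex quadratic program. For strongly monotone affine data with rational coefficients and $m$ criteria, the complexity of solvability is as follows.

| Feasible set | $m\ge2$ fixed | $m$ part of the input |
|---|---|---|
| $\mathbb R^n$ | polynomial time | $\exists\forall\mathbb R$-complete |
| a polytope | $\Sigma_2^p$-complete | $\exists\forall\mathbb R$-complete |

The hard instances on polytopes satisfy every hypothesis of [6, Theorem 3.4], except that they are weakly rather than explicitly $C$-pseudomonotone. It follows that no $\forall\exists$-condition in the sense of Definition 3.1 can make that theorem a characterization, unless $\exists\forall\mathbb R=\forall\exists\mathbb R$.

Section 2 fixes the setting and states the results that we quote. Section 3 treats an arbitrary number of criteria, and Section 4 a fixed number. Section 5 deals with approximation.

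## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $K\subset\mathbb R^n$ be a nonempty polyhedron given by linear inequalities. Let $F_1,\dots,F_m,G_1,\dots,G_m:\mathbb R^n\to\mathbb R^n$ be strongly monotone affine maps. We call these data an *instance*. Unless stated otherwise, all coefficients are rational and written in binary.

For $C=\mathbb R^m_+$, put $H(x,y)=(\langle F_i(x),y-x\rangle)_{i\le m}$. The lower level solution set is
$$\mathbb S=\{x\in K: H(x,y)\notin-\operatorname{int}(C)\ \text{ for all }y\in K\}.$$
The bilevel problem of [6], with $\varphi=0$, asks for $x\in\mathbb S$ such that
$$(\langle G_i(x),y-x\rangle)_{i\le m}\notin-\operatorname{int}(C)\quad\text{for all }y\in\mathbb S.\tag{2.1}$$
We say that $y$ *excludes* $x$ if $\langle G_i(x),y-x\rangle<0$ for all $i$. The solutions are thus the points of $\mathbb S$ that no point of $\mathbb S$ excludes. Repeating an operator changes nothing, so our constructions may use different numbers of operators at the two levels.

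Let $\Lambda$ be the standard simplex in $\mathbb R^m$. For $\lambda\in\Lambda$, write $F_\lambda=\sum_i\lambda_iF_i$ and $G_\lambda=\sum_i\lambda_iG_i$.

**Lemma 2.1.** [13] *For each $\lambda\in\Lambda$, the scalar variational inequality for $F_\lambda$ on $K$ has a unique solution $x(\lambda)$. It depends continuously on $\lambda$, and $\mathbb S=\{x(\lambda):\lambda\in\Lambda\}$.*

**Remark 2.1.** Explicit $C$-pseudomonotonicity means that $H(x,y)\notin-\operatorname{int}(C)$ implies $H(y,x)\in-C$. The weak version only asks for $H(y,x)\notin\operatorname{int}(C)$. It holds for every instance, since $H(x,y)+H(y,x)\in-C$. If $K$ is bounded, the other hypotheses of [6, Theorem 3.4] hold too, with $K$ as the compact set in the coercivity condition.

Throughout, $\eta\in(0,\frac12]$ is an arbitrary fixed rational number.

**Definition 2.1.** An instance is *$\eta$-diagonal* if

- (i) $F_i(x)=D_ix-a_i$, where $D_i$ is diagonal with diagonal entries in $[1-\eta,1+\eta]$;
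- (ii) $G_i(x)=x-b_i$;
- (iii) $K$ is a cube whose interior contains the zero of every $F_\lambda$.

By (iii), replacing $K$ by $\mathbb R^n$ changes neither $\mathbb S$ nor the solutions. In the limiting case $\eta=0$, the set $\mathbb S=\operatorname{conv}\{a_i\}$ is convex, and the projection of $b_1$ onto it is always a solution.

The class $\exists\forall\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a sentence $\exists u\in\mathbb R^k\,\forall v\in\mathbb R^l\,\Psi(u,v)$. Here $\Psi$ is a Boolean combination of polynomial inequalities with integer coefficients. The complementary class is $\forall\exists\mathbb R$. The Boolean analogues are $\Sigma_2^p\subset\exists\forall\mathbb R$ and $\Pi_2^p\subset\forall\exists\mathbb R$.

**Lemma 2.2.**

- (i) [16] *Given a 3-CNF formula $\Phi(p,p')$, it is $\Sigma_2^p$-complete to decide whether $\Phi(p,\cdot)$ is unsatisfiable for some assignment $p$.*
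- (ii) [15] *There is a constant $d$ such that the following problem is $\exists\forall\mathbb R$-complete. Given an integer polynomial $f$ of degree at most $d$, decide whether some $p\in[0,1]^k$ satisfies $f(p,p')\ne0$ for all $p'\in[0,1]^l$.*

**Lemma 2.3.** [2, Chapters 10, 13 and 14] *Consider formulas over $\mathbb R$ in $N$ variables, built from $s$ integer polynomials of degree at most $d\ge2$ with coefficients of bit size at most $\tau$.*

- (i) *A formula with two quantifier blocks and one free variable is equivalent to a quantifier-free formula whose integer coefficients have bit size at most $(\tau+\log s)\,d^{N^{O(1)}}$.*
- (ii) *For fixed $N$, quantifiers can be eliminated in time polynomial in $d$ and the length of the formula.*
- (iii) *For fixed $N$, every nonempty set defined by a quantifier-free formula contains an algebraic point with a description of size polynomial in $d$, $\tau$ and $\log s$. Signs of polynomials at such a point can be computed in polynomial time.*

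## 3. THE EXISTENCE PROBLEM WITH AN ARBITRARY NUMBER OF CRITERIA

In this section we build instances with a prescribed solution set. The following inequality will remove the unwanted points of $\mathbb S$. Put $h(a)=a/(1+\eta a)$.

**Lemma 3.1.** *Let $a,b\ge0$, $s=a+b\le1$ and $z=(h(a),h(b))$. Then one of the points $z'=(0,h(s))$ and $z'=(h(s),0)$ satisfies $\langle z,z'-z\rangle\le-\eta s^3/14$.*

*Proof.* By symmetry, assume that $a\ge b$, and take $z'=(0,h(s))$. Since $b\mapsto b/(1+\eta b)^2$ increases on $[0,1]$,
$$\langle z,z'-z\rangle=\frac{ab}{(1+\eta b)^2(1+\eta s)}-h(a)^2\le-h(a)^2\frac{\eta s}{1+\eta s}.$$
It remains to use $h(a)\ge s/3$ and $1+\eta s\le3/2$. $\square$

**Example 3.1.** On $K=[-2,2]^2$, let
$$F_1(z)=((1+\eta)z_1-1,\ z_2),\qquad F_2(z)=(z_1,\ (1+\eta)z_2-1),\qquad G_1(z)=G_2(z)=z.$$
Then $\mathbb S=\{(h(a),h(1-a)):0\le a\le1\}$. By Lemma 3.1, problem (2.1) has no solution.

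A *strict system* consists of polytopes $U\subset\mathbb R^k$ and $V\subset\mathbb R^l$, given by their vertices, and polynomials
$$q_i=\epsilon_i(\alpha_i-\beta_i^2),\qquad i=1,\dots,r,$$
where $\epsilon_i=\pm1$ and $\alpha_i,\beta_i$ are affine functions of $(u,v)$. Its *exceptional set* is
$$E=\{u\in U:\text{ there is no }v\in V\text{ with }q_i(u,v)>0\text{ for all }i\}.$$

**Theorem 3.1.** *From a strict system one can compute, in polynomial time, an $\eta$-diagonal instance in $\mathbb R^{k+3r+2}$ whose solution set is $E\times\{0\}$.*

*Proof.* **Step 1.** We express the signs of the $q_i$ through reciprocals of affine functions, a device familiar from [1]. Let $N_0\ge1$ be an integer bound for all $|\alpha_i|$ and $|\beta_i|$ on $U\times V$, and put $\theta=\eta/N_0$. List the functions $-\theta^2\alpha_i$, $-\theta\beta_i$, $\theta\beta_i$ as $\ell_1,\dots,\ell_{3r}$. Then $|\ell_j|\le\eta$ on $U\times V$. Define
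$$R_i=\epsilon_i\left(\frac1{1-\theta^2\alpha_i}-\frac{1/2}{1-\theta\beta_i}-\frac{1/2}{1+\theta\beta_i}\right)=\frac{\theta^2q_i}{(1-\theta^2\alpha_i)(1-\theta^2\beta_i^2)}.\tag{3.1}$$
On $U\times V$, the function $R_i$ has the sign of $q_i$ and satisfies $|R_i|\le2$. It is Lipschitz there for the maximum norm, with constant $L=8\max_j\|\nabla\ell_j\|_1$. Let $c_i\in\mathbb R^{3r}$ be its coefficient vector in (3.1), so that $R_i=\sum_jc_{ij}/(1+\ell_j)$.

**Step 2.** We define the instance. Let
$$\Omega=U\times V\times\{(a,b):a,b\ge0,\ a+b\le1\}.$$
For $\omega=(u,v,a,b)\in\Omega$ and $x=(w,y,z)\in\mathbb R^k\times\mathbb R^{3r}\times\mathbb R^2$, set
$$F^\omega(x)=\Big(w-u,\ \big((1+\ell_j(u,v))y_j-a-b\big)_{j\le 3r},\ (1+\eta a)z_1-a,\ (1+\eta b)z_2-b\Big).$$
The lower level operators are the $F^\omega$ at the polynomially many vertices of $\Omega$. Since $F^\omega$ is affine in $\omega$, their convex combinations are exactly the $F^\omega$ with $\omega\in\Omega$. The zero of $F^\omega$ is
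$$x^\omega=\Big(u,\ \Big(\frac{a+b}{1+\ell_j(u,v)}\Big)_{j\le3r},\ h(a),\ h(b)\Big).$$
Let $K$ be the cube centered at $0$ of radius $3+\max_U\|u\|_\infty$. Lemma 2.1 gives $\mathbb S=\{x^\omega:\omega\in\Omega\}$. The middle block $y$ of $x^\omega$ satisfies $\langle c_i,y\rangle=(a+b)R_i(u,v)$.

With $M=L+\max_U\|u\|_1$, the upper level operators are
$$G_{ij}^\pm(x)=x+(\pm Me_j,\,-c_i,\,0),\qquad i\le r,\quad j\le k.$$
This instance is $\eta$-diagonal.

**Step 3.** Suppose that $s=a+b>0$. Replacing $(a,b)$ by $(0,s)$ or $(s,0)$ changes only the last block $z$ of $x^\omega$. The last block of every $G^\pm_{ij}(x^\omega)$ is $z$. By Lemma 3.1, one of the two new points excludes $x^\omega$. Hence every solution has the form $(u,0,0)$ with $u\in U$. All points of this form belong to $\mathbb S$.

**Step 4.** Let $x=(u,0,0)$, $\omega'=(u',v',a',b')\in\Omega$ and $s'=a'+b'$. Maximizing over $j$ and the sign, we see that $x^{\omega'}$ excludes $x$ if and only if
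$$s'R_i(u',v')>M\|u'-u\|_\infty+\langle u,u'-u\rangle\quad\text{for all }i.\tag{3.2}$$
If $u\notin E$, then (3.2) holds with $u'=u$, $s'=1$ and a suitable $v'$.

Conversely, assume (3.2). Its right-hand side is at least $L\|u'-u\|_\infty\ge0$. As $0\le s'\le1$, we obtain $R_i(u',v')>L\|u'-u\|_\infty$. Therefore $R_i(u,v')>0$ for all $i$, and $u\notin E$. $\square$

**Theorem 3.2.** *Deciding whether an instance of (2.1) has a solution is $\exists\forall\mathbb R$-complete. Hardness holds for $\eta$-diagonal instances, and hence also for $K=\mathbb R^n$.*

*Proof.* **Step 1.** Write $K=\{x:Ax\le b\}$. By Lemma 2.1, $x\in\mathbb S$ if and only if there are $\lambda$ and $\pi$ with
$$\lambda\in\Lambda,\quad\pi\ge0,\quad Ax\le b,\quad F_\lambda(x)+A^\top\pi=0,\quad\langle\pi,Ax-b\rangle=0.\tag{3.3}$$
Solvability says that some $(x,\lambda,\pi)$ satisfies (3.3) and that, for every $(y,\lambda',\pi')$ satisfying (3.3), $y$ does not exclude $x$. This proves membership.

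**Step 2.** Take $f$ as in Lemma 2.2(ii), and let $U=\{u\in\mathbb R^k_+:\sum_ju_j\le k\}$. The map $u\mapsto(2u_j/(1+u_j^2))_j$ sends $U$ onto $[0,1]^k$. So the answer for $f$ is positive if and only if, for some $u\in U$, the equations
$$p_j(1+u_j^2)=2u_j,\qquad p'_j=\zeta_j^2,\qquad1-p'_j=(\zeta'_j)^2,\qquad f(p,p')=0$$
have no real solution $(p,p',\zeta,\zeta')$.

Introduce unknowns for the monomials, one multiplication at a time. Express each product $w=w'w''$ by
$$w_+=(w'+w'')^2,\qquad w_-=(w'-w'')^2,\qquad4w=w_+-w_-.\tag{3.4}$$
We obtain an equivalent system $g_i(u,v')=0$ of polynomial size, where each $g_i$ has the form $\alpha-\beta^2$ with $\alpha,\beta$ affine. For $u\in U$, the original unknowns lie in $[-1,1]$. We can therefore compute a simplex $V'$ containing all solutions $v'$. The answer for $f$ is positive if and only if
$$\rho:=\max_{u\in U}\ \min_{v'\in V'}\ \max_i|g_i(u,v')|>0.$$

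**Step 3.** We pass to strict inequalities by the usual repeated squaring argument; compare [7, 12, 15]. The half-line $(-\infty,\rho]$ is defined by a formula with two quantifier blocks. By Lemma 2.3(i), its endpoint is a root of a nonzero integer polynomial with coefficients of bit size less than $2^N$, where $N$ is a fixed polynomial in the input size. Cauchy's root bound gives $\rho=0$ or $\rho\ge2^{-2^N}$.

Add unknowns $\delta_0,\dots,\delta_N$, and consider the inequalities
$$0<\delta_0<\tfrac12,\qquad0<\delta_{j+1}<\delta_j^2\quad(j<N),\qquad-\delta_N<g_i(u,v')<\delta_N.$$
They form a strict system, with $V$ the product of $V'$ and a simplex containing $[0,1]^{N+1}$.

If $\rho=0$, the system is feasible for every $u\in U$, so $E=\emptyset$. If $\rho>0$, a point $u$ attaining $\rho$ belongs to $E$, because the inequalities force $\delta_N<2^{-2^N}$. Theorem 3.1 completes the reduction. $\square$

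**Definition 3.1.** A *$\forall\exists$-condition* is a polynomial time map that assigns to each instance a sentence $\forall u\,\exists v\,\Psi(u,v)$ over the reals, with $\Psi$ quantifier-free. An instance satisfies the condition if its sentence is true.

Explicit $C$-pseudomonotonicity is such a condition. So is any implication of that type, of polynomial size, involving polynomially many points of $K$ or $\mathbb S$ and the operators of both levels. By (3.3), convexity of $\mathbb S$ is another example.

**Corollary 3.1.** *Suppose that $\exists\forall\mathbb R\ne\forall\exists\mathbb R$. Then every $\forall\exists$-condition that guarantees solvability of $\eta$-diagonal instances fails for infinitely many solvable $\eta$-diagonal instances.*

*Proof.* Otherwise, after correcting finitely many cases, the condition would reduce an $\exists\forall\mathbb R$-hard problem to one in $\forall\exists\mathbb R$. Thus $\exists\forall\mathbb R\subset\forall\exists\mathbb R$, and taking complements gives equality. $\square$

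Theorem 3.1 also has an unconditional consequence.

**Corollary 3.2.** *For every compact semialgebraic set $E\subset\mathbb R^k$, there is an $\eta$-diagonal instance with real coefficients whose solution set is $E\times\{0\}$.*

*Proof.* Let $U$ be a simplex containing $E$. By the finiteness theorem [3, Theorem 2.7.2], the open set $\mathbb R^k\setminus E$ is a finite union $\bigcup_i\bigcap_j\{f_{ij}>0\}$ with polynomials $f_{ij}$. For a large constant $B$, a point $u\in U$ lies outside $E$ if and only if the system
$$f_{ij}(u)>w_i,\qquad-B<w_i<B,\qquad0<\mu_i<1,\qquad\textstyle\sum_i\mu_iw_i>0$$
is feasible in $(w,\mu)$.

Linearize these inequalities by (3.4). Add an unknown $\delta$ with $0<\delta<1$, and relax each new equation $g=0$ to $|g|<\delta$. By induction, the new unknowns are bounded and lie within $O(\delta)$ of their exact values. Require each inequality that was linearized to hold with slack greater than $B'\delta$, where $B'$ is a large constant.

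The resulting system implies the original one. Conversely, a solution of the original system extends to it by taking exact values and a small $\delta$. We thus have a strict system with exceptional set $E$, where $V$ is any sufficiently large simplex. The construction in Theorem 3.1 applies to real coefficients without change. $\square$

## 4. THE EXISTENCE PROBLEM WITH A FIXED NUMBER OF CRITERIA

If $m=2$ and $F_i(x)=x-a_i$, then $\mathbb S$ is the image of the segment $[a_1,a_2]$ under the Euclidean projection $P_K$. Parametric quadratic programs can have exponentially many pieces [9], and one real parameter can encode all truth assignments [17]. We use these two ideas to make the points of this curve exclude one another according to a quantified formula.

A *circuit* with $n$ gates is a recursion
$$\xi_0=t,\qquad\xi_j=\max\{0,\ell_j(\xi_0,\dots,\xi_{j-1})\}\quad(1\le j\le n),$$
with rational affine functions $\ell_j$. Its outputs are rational affine functions of $\xi=(\xi_0,\dots,\xi_n)$. Circuits can form maxima, minima and absolute values. The next lemma simulates a circuit by squared residuals with rapidly decreasing weights, a technique used by Fearnley, Goldberg, Hollender and Savani [8].

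**Lemma 4.1.** *Let a circuit with $n$ gates have outputs $\phi_1,\phi_2$, and let $T,\gamma>0$ be rational. One can compute in polynomial time a parallelotope $K\subset\mathbb R^{n+1}$ and vectors $c_1,c_2$ such that $y(t)=P_K(te_0)$ has the following properties:*

- (i) *for $i=1,2$ and $t,t'\in[0,T]$,*
$$\big|\langle y(t)+c_i,\,y(t')-y(t)\rangle-\big(t(t'-t)+\phi_i(t')-\phi_i(t)\big)\big|\le\gamma;$$
- (ii) *$[0,T]$ is a union of at most $3^{n+1}$ closed intervals on each of which $y$ is affine.*

*Proof.* Let $A\ge1$ bound the absolute values of the coefficients of the circuit, and put $B=(T+1)(A+1)^n$. Then $\xi(t)\in[0,B]^{n+1}$ for $t\in[0,T]$. On this box, the residuals $\zeta_j-\ell_j(\zeta)$ are bounded in absolute value by $B'=(n+2)AB$.

For $\kappa\in(0,1)$, define an affine bijection $Y$ by
$$Y(\zeta)_0=\zeta_0,\qquad Y(\zeta)_j=\kappa^j(\zeta_j-\ell_j(\zeta))\quad(j\ge1),$$
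and let $K=Y([0,B]^{n+1})$. Then $y(t)=Y(\zeta)$, where $\zeta$ minimizes
$$(\zeta_0-t)^2+\sum_{j\ge1}\kappa^{2j}(\zeta_j-\ell_j(\zeta))^2$$
on the box. With $\ell_0=t$, the optimality conditions read
$$\zeta_j=P_{[0,B]}\Big(\ell_j(\zeta)+\sum_{i>j}\kappa^{2(i-j)}\,\partial_j\ell_i\cdot(\zeta_i-\ell_i(\zeta))\Big).$$
The sum has absolute value at most $nAB'\kappa^2$, and $\xi_j=P_{[0,B]}(\ell_j(\xi))$. Hence
$$|\zeta_j-\xi_j|\le A\sum_{i<j}|\zeta_i-\xi_i|+nAB'\kappa^2.$$
Induction gives $|\zeta_j-\xi_j|\le(A+1)^jnAB'\kappa^2$. Moreover, $|y(t)_j|\le B'\kappa$ for $j\ge1$.

Compose the affine function defining $\phi_i$ with $Y^{-1}$, and write the result as $\langle c_i,\cdot\rangle+d_i$. The preceding bounds yield
$$\|y(t)-te_0\|\le A'\kappa,\qquad|\langle c_i,y(t)\rangle+d_i-\phi_i(t)|\le A'\kappa,$$
where $A'$ is computable, has polynomial bit size and does not depend on $\kappa$. If $A'\kappa\le1$, the error in (i) is at most $(3T+4)A'\kappa$. So a number $\kappa$ of polynomial bit size suffices.

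The points that project into the relative interior of a given face of $K$ form a convex set. On this set, $P_K$ is the projection onto the affine hull of the face. Since $K$ has $3^{n+1}$ nonempty faces, (ii) follows by continuity. $\square$

**Theorem 4.1.** *Fix $m\ge2$. Deciding whether an instance of (2.1) with $m$ criteria has a solution is $\Sigma_2^p$-complete. Hardness holds when $K$ is a parallelotope, $F_i(x)=x-a_i$ and $G_i(x)=x-b_i$. For $K=\mathbb R^n$, solvability can be decided in polynomial time.*

*Proof.* **Step 1.** We prove the upper bounds. In (3.3), the multiplier $\pi$ may be supported on a set $J$ of linearly independent active rows. For such a $J$, strong monotonicity makes the linear system
$$F_\lambda(x)+A_J^\top\pi=0,\qquad A_Jx=b_J$$
nonsingular for every $\lambda\in\Lambda$. Its solution $(x_J(\lambda),\pi_J(\lambda))$ is a rational function of $\lambda$. As $m$ is fixed, Cramer's rule and interpolation compute it in polynomial time. Let $\Lambda_J$ be the set of $\lambda\in\Lambda$ with $\pi_J(\lambda)\ge0$ and $x_J(\lambda)\in K$. Then $\mathbb S=\bigcup_Jx_J(\Lambda_J)$.

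Put
$$Z_{J,J'}=\{\lambda\in\Lambda_J:\text{ no point of }x_{J'}(\Lambda_{J'})\text{ excludes }x_J(\lambda)\}.$$
This definition involves $2m$ real variables. By Lemma 2.3(ii), a quantifier-free description is computable in polynomial time. The instance is solvable if and only if $\bigcap_{J'}Z_{J,J'}\ne\emptyset$ for some $J$.

There are at most exponentially many $J'$. By Lemma 2.3(iii), a nonempty intersection therefore contains a point $\lambda$ with a description of polynomial size. We guess $(J,\lambda)$ and check $\lambda\in Z_{J,J'}$ for all $J'$. This proves membership in $\Sigma_2^p$. If $K=\mathbb R^n$, only $J=J'=\emptyset$ occurs, and Lemma 2.3(ii) gives a polynomial time algorithm.

**Step 2.** For hardness it suffices to take $m=2$. Let $\Phi(p,p')$ be as in Lemma 2.2(i), with $k\ge1$ variables in $p$ and $l\ge1$ variables in $p'$. Identify $p$ with an integer in $\{0,\dots,2^k-1\}$. Set $T=2^k-\frac14$ and $\nu=2^{-l-1}$.

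The function $D(t)=\operatorname{dist}(t,\mathbb Z)$ has a circuit with $O(N)$ gates on $[-2^N,2^N]$. Indeed, take $|t|$, apply $t\mapsto|t-2^j|$ for $j=N-1,\dots,0$, and finish with $\min\{t,1-t\}$. Define
$$\psi(t)=t-D(t),\qquad\sigma_j(t)=\tfrac14-D\big(2^{-j-1}t-\tfrac34\big)\quad(-l-1\le j\le k-1).$$
For an integer $p$, the function $\psi$ equals $p$ on $[p,p+\frac12]$ and has slope $2$ on $[p+\frac12,p+1]$. The binary digit of $t$ with weight $2^j$ is $1$ if $\sigma_j(t)>0$, and $0$ if $\sigma_j(t)<0$. Also $|\sigma_j(t)|=2^{-j-1}\operatorname{dist}(t,2^j\mathbb Z)$.

Assign $\sigma_0,\dots,\sigma_{k-1}$ to the variables $p$, and $\sigma_{-2},\dots,\sigma_{-l-1}$ to the variables $p'$. A negated variable receives the opposite function, and a clause receives the maximum of its literals. Let $\chi_0$ be the minimum of $-\sigma_{-1}$ and all clause functions, and put
$$\chi=\min\{1,\max\{0,2^{k+2}\chi_0/\nu\}\}.$$
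On the middle half of each interval $[i\nu,(i+1)\nu]$, every $|\sigma_j|$ is at least $2^{-k-2}\nu$. Consequently:

- (a) if $\chi(t)>0$ and $p=\lfloor t\rfloor$, then $\psi(t)=p$ and $\Phi(p,\cdot)$ is satisfiable;
- (b) if $\Phi(p,\cdot)$ is satisfiable, then $\chi=1$ and $\psi=p$ on an interval of length $\nu/2$.

Let $Q$ be the piecewise affine interpolant of $t^2/2$ at the multiples of $\nu/4$ in $[0,2^k]$. Its slopes lie in $[0,2^k]$, and $0\le Q(t)-t^2/2\le\nu^2/128$. Halving the mesh successively gives, as in [18],
$$Q(t)=2^{k-1}t-\sum_{j=-l-2}^{k}4^{j-1}D(2^{-j}t).$$
With $M=36\cdot2^k$, the functions
$$\phi_1=M(4\psi-3\chi)-Q,\qquad\phi_2=M(-4\psi-3\chi)-Q$$
are therefore computed on $[0,T]$ by a circuit of polynomial size. Let $n$ be its number of gates.

Put $d=3^{-n-1}/64$, and apply Lemma 4.1 with $\gamma=\frac12\min\{d,\nu^2/64\}$. Define
$$F_1(x)=x,\qquad F_2(x)=x-Te_0,\qquad G_i(x)=x+c_i\quad(i=1,2).$$
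Then $\mathbb S=y([0,T])$. Write $\Delta g=g(t')-g(t)$ for any function $g$. The number $\max_i\langle G_i(y(t)),y(t')-y(t)\rangle$ differs by at most $\gamma$ from
$$\Theta(t,t')=M(4|\Delta\psi|-3\Delta\chi)+t\,\Delta t-\Delta Q.$$
The properties of $Q$ give
$$-2^k|\Delta t|\le t\,\Delta t-\Delta Q\le-\tfrac12(\Delta t)^2+\nu^2/128.\tag{4.1}$$

**Step 3.** Suppose that $\Phi(p,\cdot)$ is satisfiable for every $p$, and let $t\in[0,T]$.

If $\chi(t)=0$, choose $p$ with $|\psi(t)-p|\le\frac12$. This is possible because $0\le\psi\le2^k-\frac12$. For $t'$ in the interval given by (b), we obtain $\Theta(t,t')\le-M+\nu^2/128$.

If $\chi(t)>0$, then (a) and (b) provide $t'$ with $\Delta\psi=0$, $\Delta\chi\ge0$ and $|\Delta t|\ge\nu/4$. By (4.1), $\Theta(t,t')\le-3\nu^2/128$.

In both cases $\Theta(t,t')<-\gamma$, so $y(t')$ excludes $y(t)$. Thus (2.1) has no solution.

**Step 4.** Suppose that $\Phi(p,\cdot)$ is unsatisfiable for some $p$. Let $t\in I=[p+\frac{17}{32},p+\frac{18}{32}]$ and $t'\in[0,T]$. Then $\chi(t)=0$ and $\psi(t)-p\in[\frac1{16},\frac18]$.

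If $t'\in[p+\frac12,p+1]$, then $|\Delta\psi|=2|\Delta t|$. Otherwise $|\Delta\psi|\ge\frac1{16}$, and so $|\Delta t|\le|\Delta\psi|+\frac12\le9|\Delta\psi|$.

If $\chi(t')>0$, then (a) shows that $\psi(t')$ is an integer other than $p$, whence $|\Delta\psi|\ge\frac78$. Thus $3\Delta\chi\le\frac72|\Delta\psi|$ for every $t'$. Combining these estimates with (4.1), we get
$$\Theta(t,t')\ge\frac M{18}|\Delta t|-2^k|\Delta t|\ge|\Delta t|.\tag{4.2}$$

By Lemma 4.1(ii), we can choose $t$ so that $[t-d,t+d]\subset I$ and $y$ is affine on this interval. If $|t'-t|\ge d$, then (4.2) and $\gamma<d$ show that $y(t')$ does not exclude $y(t)$. If $|t'-t|<d$, then $y(t')-y(t)$ is a nonnegative multiple of one of the vectors $y(t\pm d)-y(t)$, and the same conclusion follows. Hence $y(t)$ solves (2.1). $\square$

**Remark 4.1.** Even for two criteria and translates of the identity, no test in $\Pi_2^p$ can be necessary and sufficient for solvability, unless $\Sigma_2^p=\Pi_2^p$. This covers all tests in NP or coNP. The reduction uses numbers of exponential magnitude, and it concerns exact solvability only.

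## 5. LOWER BOUNDS FOR THE APPROXIMATION OF SOLUTIONS

When $m$ is variable, $\Sigma_2^p$-hardness needs neither large numbers nor exact answers. For $x\in\mathbb S$, define the gap
$$\Gamma(x)=\max_{y\in\mathbb S}\ \min_i\ \langle G_i(x),x-y\rangle.$$
It is nonnegative, and it vanishes exactly at the solutions of (2.1).

**Theorem 5.1.** *There is a constant $c=c(\eta)$ such that the following statements hold for $\eta$-diagonal instances in $\mathbb R^n$, with $m$ variable and all coefficients at most $n^c$ in absolute value.*

- (i) *It is $\Sigma_2^p$-hard to distinguish solvable instances from those with $\Gamma\ge n^{-c}$ on all of $\mathbb S$.*
- (ii) *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial time algorithm with an NP oracle returns, for every solvable instance, a point within distance $1/4$ of the solution set.*

*Proof.* **Step 1.** Let $\Phi(p,p')$ be as in Lemma 2.2(i), with truth values $\pm1$ and $k$ variables in $p$. Take $U=\{u\in\mathbb R^k:\|u\|_1\le k\}$ and real unknowns $v=(p,p',\tau)$, where $\tau\in\mathbb R^k$. Impose the following inequalities:

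- the square of each coordinate of $p$ and $p'$ lies in $(\frac9{10},\frac{11}{10})$;
- in each clause, the sum of the three signed literals exceeds $-2$;
- $(p_j-u_j)^2<\tau_j<(p_j+u_j)^2+2$ for $j\le k$.

Let $V$ be the smallest $\ell^1$-ball containing the cube of radius $(k+2)^2$ centered at $0$. This defines a strict system with two properties.

(a) *If $u\in\{\pm1\}^k$ and $\Phi(u,\cdot)$ is unsatisfiable, then $u\in E$.* Indeed, a feasible $v$ would have $p_ju_j>-\frac12$, and hence $\operatorname{sign}p=u$. Every clause would also contain a positive literal, which is impossible.

(b) *Let $u\in U$ and $p\in\{\pm1\}^k$ satisfy $p_ju_j\ge-\frac14$ for all $j$. If $\Phi(p,\cdot)$ is satisfiable, then some $v'\in V$ has $q_i(u,v')\ge\frac1{10}$ for all $i$.* To see this, take a satisfying $p'$ and $\tau_j=(p_j-u_j)^2+\frac12$.

Apply the construction of Theorem 3.1. All coefficients, as well as $r$ and $1/\theta$, are polynomially bounded in $n$. By (a), the instance is solvable if some $\Phi(p,\cdot)$ is unsatisfiable.

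**Step 2.** Suppose that every $\Phi(p,\cdot)$ is satisfiable. Let $x=x^\omega=(u,y,z)$, where $\omega=(u,v,a,b)$, and put $s=a+b$. Lemma 3.1 gives $\Gamma(x)\ge\eta s^3/14$.

Apply (b) to the sign vector of $u$, with $\operatorname{sign}0=1$. By (3.1), the resulting $v'$ satisfies $R_i(u,v')\ge\theta^2/20$. For $x'=x^{(u,v',1,0)}=(u,y',z')$ we have $\langle y,y'\rangle\le12rs$ and $\langle z,z'\rangle\le s$. Therefore
$$\langle G^\pm_{ij}(x),x'-x\rangle\le\langle y,y'\rangle+\langle z,z'\rangle+sR_i(u,v)-R_i(u,v')\le15rs-\frac{\theta^2}{20}.$$
Use this estimate when $s\le\theta^2/(600r)$, and the preceding one otherwise. We obtain
$$\Gamma(x)\ge\min\left\{\frac{\theta^2}{40},\ \frac\eta{14}\Big(\frac{\theta^2}{600r}\Big)^3\right\}\ge n^{-c}$$
for a suitable $c$. This proves (i).

**Step 3.** Suppose that a point lies within distance $1/4$ of a solution $(u,0,0)$. Let $p$ be the sign vector of its first $k$ coordinates. Then $p_ju_j\ge-\frac14$ for all $j$. Since $u\in E$, property (b) shows that $\Phi(p,\cdot)$ is unsatisfiable.

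Given an algorithm as in (ii), run it for its polynomial time bound and extract $p$ from the output, if there is one. Accept exactly when the oracle confirms that $\Phi(p,\cdot)$ is unsatisfiable. This decides the problem of Lemma 2.2(i) in $\mathrm P^{\mathrm{NP}}$, which proves (ii). $\square$

**Remark 5.1.** The penalization of [6] discards no point of $\mathbb S$ on these instances. Let $x_\varepsilon(\lambda)$ solve the scalar variational inequality for $F_\lambda+\varepsilon G_\lambda$ on $K$. It solves the penalized vector problem, and strong monotonicity gives
$$\|x_\varepsilon(\lambda)-x(\lambda)\|\le\frac{\varepsilon}{1-\eta}\,\|G_\lambda(x(\lambda))\|.$$
Every point of $\mathbb S$ is therefore a limit of penalized solutions. By Theorem 3.2, it is $\exists\forall\mathbb R$-hard to decide whether at least one such limit solves the bilevel problem.
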